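# No better than rote: the Ingenia Theorem for every distribution of situations

Claude

*Autonomous unpublished manuscript*

The Ingenia Theorem of van Rooij et al. says that no efficient method can learn a program of bounded size that behaves appropriately more often than chance, unless NP ⊆ BPP. Its proof designs the situations that the learner encounters. The theorem is therefore silent about any distribution of situations fixed in advance. We remove this restriction. Fix any samplable distribution and any polynomial size budget $K$, and let $p$ be the total probability of the $K$ most common situations. When $p$ is non-negligible, rote memorisation beats chance by $\Omega(p)$. We prove that, unless NP ⊆ BPP, no efficient method can guarantee a non-negligible advantage above $O(p^{1/7})$. This holds even if there are only four behaviours, a flawless program fits the budget, and the learner is given a circuit that recognises appropriate behaviour. The original theorem is a corollary. With polynomially many behaviours and negligible $p$, intractability extends to every description language and survives an enlargement of the budget by a factor $2^{(\log n)^\alpha}$, for any $\alpha<1$, where $n$ is the length of a situation.

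**Keywords:** artificial intelligence (AI), weak learning, distribution-specific learning, memorisation, computational complexity

## Introduction

A proof that learning is 'intractable' can mean different things, depending on who chooses the data (see Table 1). In the Ingenia Theorem (van Rooij et al., 2024), the reduction chooses both the situations and the behaviours appropriate to them. The theorem inherits this feature from Hirahara (2022), whose hard situations are masked shares of a secret. Guerzhoy (2024) objects that real situations, such as natural images, have structure that a learner could exploit. He makes the same objection about real behaviour.

In this paper we settle the objection about situations. We fix their distribution first, and allow the learner to be designed for it. One number then determines, up to a power, how much an efficient learner can guarantee: the probability of the situations that it has room to memorise.

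**Table 1**
*Intractability results for learning.*

| Result | Distribution of situations | Assumption | Size of the model |
|---|---|---|---|
| Kharitonov (1993) | any non-trivial distribution | factoring is hard | unrestricted |
| Hirahara (2022); van Rooij et al. (2024) | supplied by the reduction | NP ⊄ BPP | bounded |
| Hirahara and Nanashima (2026) | supplied by the reduction | NP ⊄ BPP | bounded |
| This paper | any samplable distribution | NP ⊄ BPP | any polynomial bound |
| This paper | any distribution | NP ⊄ P/poly | any polynomial bound |

The closest precedent in spirit is the work of Kharitonov (1993), which needs a cryptographic assumption. Among worst-case results, Hirahara and Nanashima (2026) obtain a nearly optimal inapproximability factor for description length in agnostic learning. Hirahara (2022) also treats an average-case version of circuit minimisation, which has uniform inputs but does not separate perfect performance from chance. We know of no published NP-hardness result that separates the two on every sufficiently spread distribution.

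### Overview

> *To think is to forget differences, generalize, make abstractions.*
>
> — Jorge Luis Borges, *Funes the Memorious*

In **ACT 1: Fixing the situations**, we formalise learning for a given distribution and budget, and state the main result. In **ACT 2: Loosening the budget**, we allow larger models written in any language. Both acts contain proof sketches. The complete proofs are in the Appendix.

## ACT 1: Fixing the situations

> *This means that many $\mathcal D$'s can be ruled out a-priori.*
>
> — Michael Guerzhoy (2024)

### Formalising learning in a fixed world

Van Rooij et al. study an imagined engineer, Dr. Ingenia, who has perfect data and any learning method they like. We grant this engineer more.

> AI-BY-LEARNING IN A FIXED WORLD (INFORMAL)
>
> *Given:* Situations from a distribution known in advance, a test for appropriate behaviour, and the assurance that a small program always passes the test.
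>
> *Task:* Find a small program that passes it more often than chance.

A *world* is a family $\mu=(\mu_n)$ of distributions on situations $s\in\{0,1\}^n$. It is *samplable* if one can draw from $\mu_n$ in time polynomial in $n$. Each situation has a set $B_s\subset\{0,1\}^m$ of appropriate behaviours. We require $|B_s|=2^{m-1}$, so chance level is $1/2$. The *score* of a program $A$ is
$$\Pr_{s\sim\mu_n}[A(s)\in B_s],$$
and its *advantage* is its score minus $1/2$.

Programs are binary strings for a fixed efficient universal machine. Thus a fixed algorithm together with $\ell$ bits of data has a program of length $\ell+O(1)$, with polynomial slowdown. A *budget* is an integer function $K(n)=n^{\Theta(1)}$. A function is *non-negligible* if it is eventually at least $n^{-e}$ for some constant $e$, and *negligible* if it is $n^{-\omega(1)}$. The functions $K$, $\epsilon$ and $\delta$ below are computable in time polynomial in $n$, and $\epsilon\le 1/2$.

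> AI-BY-LEARNING$(\mu,K)$ (FORMAL)
>
> *Given:* The number $n$ and a time bound, in unary; a circuit deciding whether $b\in B_s$; and samples $(s,b)$ with $s\sim\mu_n$ and $b$ uniform in $B_s$.
>
> *Promise:* Some program of length at most $K(n)$ obeys the time bound and has score at least $1-\eta$.
>
> *Task:* With probability at least $\delta(n)$, output a program of length at most $K(n)$ with advantage at least $\epsilon(n)$.

A mechanism solves the problem *in polynomial time* if both it and the programs that it outputs run in time polynomial in the length of its input. The circuit lets it answer its own membership queries.

Finally, define the *rote mass*
$$\operatorname{rote}(n)=\max\{\mu_n(S): S\subseteq\{0,1\}^n,\ |S|\le K(n)\}.$$

### Rote Theorem

The result to be strengthened is the following.

**Theorem 1** (Ingenia Theorem; van Rooij et al., 2024). *Let $\epsilon,\delta$ be non-negligible. Suppose that a polynomial-time mechanism, for all distributions of situation–behaviour pairs and all size bounds, finds with probability $\delta$ a program within the bound that has advantage $\epsilon$, whenever one exists. Then* NP ⊆ BPP.

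Some worlds are easy, because their common situations can be memorised.

**Proposition 1.** *Fix $m$, a world and a budget. If $\operatorname{rote}(n)$ is non-negligible, then a polynomial-time mechanism attains advantage $\operatorname{rote}(n)/(512m)$ with non-negligible probability.*

Our main result says that memorisation is optimal, up to a power.

**Theorem 2** (Rote Theorem). *There is an absolute constant $C$ with the following property. Let $\mu$ be any samplable world and $K$ any budget. Let $\epsilon,\delta$ be non-negligible, with*
$$\epsilon(n)\ge C\cdot\operatorname{rote}(n)^{1/7}$$
*for all large $n$. Suppose that* AI-by-Learning$(\mu,K)$ *is solvable in polynomial time in one of these settings:*

- *(a) $m\ge2$ is fixed and $\eta=0$;*
- *(b) $m=1$ and $\eta>0$ is any constant;*
- *(c) $m=1$, $\eta=0$, and each situation $s$ is presented with one extra bit, computed from $s$ by a circuit that is part of the instance.*

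*Then* NP ⊆ BPP. *Without the samplability assumption, the conclusion is* NP ⊆ P/poly.

Theorem 1 follows from setting (c), with $\mu$ uniform and any one budget.

*Proof (sketch).* We turn a system of quadratic equations into an $N$-dimensional space of binary matrices. A solution gives a matrix $M_*$ of rank one in the space. If there is no solution, every nonzero matrix has superlogarithmic rank.

Appropriate behaviour is determined by $\lambda$ random matrices from this space, which take $N\lambda$ bits to store. The budget is only slightly above $(N-1)\lambda$. Each situation is hashed to two linear queries about the matrices. A behaviour is appropriate if it selects one query and answers it correctly.

One of the two queries always vanishes on $M_*$. A program that knows a solution can therefore store the matrices modulo $M_*$ and never err. If there is no solution, a list-decoding argument shows that no program within the budget does much better than chance. Only $O(K/\epsilon^6)$ pairs of queries are needed, so the hash spreads the situations evenly enough once the rote mass is a small multiple of $\epsilon^7$. Running the learner and testing its output then decides whether the system has a solution. ■

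The proof does not use the PCP theorem, but it borrows several ideas. Charging a program for the random keys that it knows is the method of Hirahara (2022). Our rank gap is a binary counterpart of a theorem of Hair and Sahai (2026) over large prime fields. It follows their use of rank condensers, and the moment-matrix rounding of Guruswami, Ren, and Tang (2026). Testing a matrix by a bilinear query also appears in Hair and Sahai's witness encryption, which continues a programme of Barta et al. (2020). What we add is the conversion of such a test into a saving of storage, on any distribution and at any budget.

### Implications

Assume NP ⊄ BPP, and consider a samplable world in setting (a). If the rote mass is non-negligible, then some non-negligible advantage is attainable. If it is negligible, then none is. Likewise, a constant advantage is attainable if the rote mass stays above a positive constant, and unattainable if it tends to zero.

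No other feature of the world enters these statements. The situations may be images or grammatical sentences, and the learner may have any efficient inductive bias suited to them.

> **Box 1 — How soon does intractability begin?**
>
> Suppose that the world is uniform on some set of $W\ge K$ situations. Its rote mass is $K/W$. Advantage $\epsilon$ is then out of reach as soon as $W\ge(C/\epsilon)^7K$. For constant $\epsilon$, the situations need only outnumber the bits of the model by a constant factor.

## ACT 2: Loosening the budget

> *At a high level, learning and compression are two ways of asking whether observed data admit a concise explanation[.]*
>
> — Halley Goldberg, Mikito Nanashima, and Igor C. Oliveira (2026)

### Larger models in any language

The hard instances of Theorem 2 are sensitive to the budget: $\lambda$ further bits would let a program store all the matrices. This sensitivity disappears when behaviours come from a vocabulary of polynomial size. The learner can then still list all of $B_s$.

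**Theorem 3.** *Let $0<\alpha<1$. Let $\mu$ be a samplable world and $K(n)\ge n^2$ a budget, with negligible rote mass. Let $\epsilon,\delta$ be non-negligible. There is a constant $c$ such that the following holds for $m=\lceil c\log n\rceil$.*

*Suppose that a polynomial-time mechanism, promised that a Boolean circuit with $K$ gates has score $1$, finds with probability $\delta$ a description of length at most $K\cdot2^{(\log n)^\alpha}$ that has advantage $\epsilon$. The description may be in any fixed language. Then* NP ⊆ BPP. *Without samplability, the conclusion is* NP ⊆ P/poly.

This covers circuits and neural networks of any architecture, with size measured in bits.

*Proof (sketch).* We start from a low-error PCP and give random keys to the possible values of its variables. A situation selects several constraints. A behaviour names satisfying values for them and reports a parity of the corresponding keys. If the constraints have a common solution, the keys of that solution suffice. Otherwise, any successful program needs many times more keys. The list-decoding argument from Theorem 2 makes this precise. ■

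### What is not shown

The sets $B_s$ are still chosen in the worst case. Our theorems therefore do not answer Guerzhoy's objection about behaviour, and do not show that actual human behaviour is hard to learn.

We also retain a bound on model size. Removing it under a worst-case assumption faces known barriers (Applebaum, Barak, & Xiao, 2008). We leave open the case $m=1$, $\eta=0$ without the extra bit, and the best exponent in Theorem 2.

## Conclusion

The intractability of AI-by-Learning does not depend on contrived situations. In every world and at every polynomial budget, an efficient learner can guarantee a noticeable advantage only where memorisation already provides one. A stronger guarantee for bounded models must rest on a further assumption about the behaviour to be learned.

## APPENDIX

We first collect the standard facts that we use. Three lemmas follow, and then the proofs of the results above. Logarithms are binary, and all size parameters are assumed sufficiently large.

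**Finite fields.** The field $\mathbb F_{2^u}$ can be constructed in time polynomial in $u$ (Shoup, 1990). If $\omega_1,\dots,\omega_k$ are linearly independent over $\mathbb F_2$, then the Moore matrix $(\omega_i^{2^{j-1}})_{i,j\le k}$ is invertible. The values of a uniformly random polynomial of degree less than $k$ are uniform and $k$-wise independent.

**Small bias.** A multiset $\Gamma\subseteq\mathbb F_2^\ell$ is *$\beta$-biased* if $|\mathbb E_{c\in\Gamma}(-1)^{\langle c,y\rangle}|\le\beta$ for all $y\ne0$. We use two constructions.

- Ta-Shma (2017) constructs, in time $\operatorname{poly}(\ell/\beta)$, such a set of size $O(\ell/\beta^{2+o(1)})$. This size is $O(\ell/\beta^{9/4})$.
- The powering construction of Alon et al. (1992) has size $O((\ell/\beta)^2)$. Each coordinate of a member is computed from the member's index by $\operatorname{polylog}(\ell/\beta)$ gates.

**Hashing.** Let $J$ and $1/\tau$ be polynomial in $n$. There is an efficiently samplable random map $H:\{0,1\}^n\to\mathbb Z_J$ such that, for $s\ne s'$, the pair $(H(s),H(s'))$ is within statistical distance $\tau$ of uniform. To obtain it, take a polynomially bounded prime $P\ge(n+2J)/\tau$, choose $\xi,\xi_1,\xi_2\in\mathbb F_P$ uniformly, and reduce
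$$\xi_1\sum_i s_i\xi^i+\xi_2\in\mathbb F_P$$
modulo $J$. We call this a *$\tau$-hash*. It has an $O(\log n)$-bit description and a circuit with $n\operatorname{polylog}n$ gates.

**Expander walks.** For every even $\ell$ and every $G\ge2$, there is a regular graph on $\{0,1\}^\ell$ of degree $G^{O(1)}$ with the following properties. Neighbours are computable in time $\operatorname{poly}(\ell,\log G)$. A random walk with $t$ vertices stays in a set of density $\rho$ with probability at most $(\rho+1/G)^{t-1}$. Powers of the Margulis graph suffice (Hoory, Linial, & Wigderson, 2006).

**Low-error PCPs.** For every $0<\alpha'<1$ there are constants $q$ and $\kappa>0$, and a polynomial-time reduction with the following properties (Dinur et al., 2011). It maps a SAT instance of size $\nu$ to constraints, each on $q$ variables, over an alphabet $\Sigma$ with $\log|\Sigma|=\Theta((\log\nu)^{\alpha'})$. If the instance is satisfiable, so are all the constraints together. Otherwise no assignment satisfies more than a fraction $|\Sigma|^{-\kappa}$ of them. Only Theorem 3 uses this fact.

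### A rank gap over the binary field

It is NP-complete to decide whether quadratic equations $q_i(w)=0$ have a solution $w\in\mathbb F_2^\nu$. By adding variables, assume that there are at most $\nu$ equations. Let $u$ be the number of sets $S\subseteq[\nu]$ with $|S|\le2$. Write $w^S=\prod_{i\in S}w_i$ and $\hat w=(w^S)_{|S|\le2}\in\mathbb F_2^u$, so that $\hat w_\emptyset=1$.

**Lemma 1.** *In polynomial time one can compute a basis of a space $\mathcal M$ of binary matrices with $u$ columns, such that for some $r\ge\frac12(\log\nu)^{4/3}$:*

1. *if $w$ is a solution, then $\mathcal M$ contains a nonzero matrix $v\hat w^{\mathsf T}$;*
2. *if there is no solution, then every nonzero member of $\mathcal M$ has rank greater than $r$.*

*Proof.* Put
$$d=\lceil(\log\nu)^{2/3}\rceil,\qquad r=\binom{d+1}{2}-1,\qquad D=d+2.$$
Let $\mathbb F=\mathbb F_{2^u}$ have basis $(\omega_S)$ over $\mathbb F_2$. Introduce variables $x_S$ for $|S|\le2$, and define
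$$y_j=\sum_S\omega_S^{2^{j-1}}x_S\qquad(1\le j\le u).$$
By the Moore property, these are a basis of the linear forms. Call $y_1,\dots,y_r$ *inner* and the others *outer*. Let $P(k,c)$ be the $\mathbb F$-span of the degree-$k$ monomials in the $y_j$ with at most $c$ outer factors, counted with multiplicity. Then $\dim P(D,2)\le u^2r^d=\operatorname{poly}(\nu)$.

Let $\hat q_i$ be the linear form obtained from $q_i$ by replacing each $w^S$ with $x_S$. Let $\mathcal Q$ consist of the quadratic forms
$$x_\emptyset\hat q_i\qquad\text{and}\qquad x_Sx_U-x_{S'}x_{U'}\quad(S\cup U=S'\cup U').$$
Consider the $\mathbb F$-linear maps $\pi:P(D,2)\to\mathbb F$ such that
$$\pi(Qf)=0\qquad(Q\in\mathcal Q,\ f\in P(D-2,0)).$$
For each such $\pi$, form the matrix with entries $\pi(fx_S)$, with one row for each monomial $f\in P(D-1,1)$. Expand every row into $u$ binary rows, and call the result $M_\pi$. The matrices $M_\pi$ form the space $\mathcal M$. A basis is found by linear algebra.

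If $w$ is a solution, let $\pi$ be evaluation at $\hat w$. The entries are then $f(\hat w)\hat w_S$. They are not all zero, since $y_1(\hat w)\ne0$. This proves (1).

For (2), suppose that $M_\pi\ne0$ has rank at most $r$. We construct a solution. Let $Z\subseteq\mathbb F_2^u$ be its kernel, and identify $z\in Z$ with $\sum_Sz_Sx_S$. Then
$$\pi(zf)=0\qquad(z\in Z,\ f\in P(D-1,1)).\tag{1}$$

*Step 1: Extending $\pi$.* Take a basis $\psi_1,\dots,\psi_k$ of $Z^\perp$, where $k\le r$. The values $y_1(\psi_i)$ are independent over $\mathbb F_2$, and $y_j(\psi_i)=y_1(\psi_i)^{2^{j-1}}$. By the Moore property, each outer $y_j$ agrees on $Z^\perp$ with an inner linear form $\sigma(y_j)$. The difference $y_j-\sigma(y_j)$ therefore lies in the $\mathbb F$-span of $Z$. Extend $\sigma$ to an algebra homomorphism that fixes the inner variables.

Replacing outer factors one at a time, (1) gives $\pi(f)=\pi(\sigma f)$ for all $f\in P(D,2)$. Thus $\bar\pi=\pi\circ\sigma$ extends $\pi$ to all forms of degree $D$. For $Q\in\mathcal Q$ and any form $f$ of degree $D-2$,
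$$\bar\pi(Qf)=\pi(\sigma(Q\cdot\sigma f))=\pi(Q\cdot\sigma f)=0.$$
In the same way, $\bar\pi(zf)=0$ for $z\in Z$ and any form $f$ of degree $D-1$.

It follows that $\bar\pi(x_{S_1}\cdots x_{S_D})$ depends only on $S_1\cup\dots\cup S_D$. Indeed, the binomials in $\mathcal Q$ allow us to make the sets disjoint. They then allow us to move or exchange elements between any two sets, and these operations connect all partitions of the union into $D$ sets of size at most two.

Let $\mathcal B_k$ be the polynomials of degree at most $k$ in $\mathbb F[w]/(w_i^2-w_i)$. We have obtained a nonzero linear map $\Lambda:\mathcal B_{2d+4}\to\mathbb F$. Reading $z\in Z$ now as $\sum_Sz_Sw^S$, it satisfies
$$\Lambda(q_if)=0\quad(f\in\mathcal B_{2d}),\qquad \Lambda(zf)=0\quad(f\in\mathcal B_{2d+2}).\tag{2}$$

*Step 2: Lowering degrees.* Order sets first by size and then by $\sum_{i\in S}2^i$. Since $Z$ has codimension at most $r$, all but at most $r$ pairs $S$ index the leading monomial of some $z\in Z$. A set $U$ with $|U|>d$ contains more than $r$ pairs, so it contains such an $S$. For the corresponding $z$, the product $z\,w^{U\setminus S}$ equals $w^U$ plus earlier monomials.

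By induction along the order, each $f\in\mathcal B_k$ differs from some $f'\in\mathcal B_d$ by a sum of terms $zg$ with $z\in Z$ and $\deg g\le k-2$. By (2),
$$\Lambda(fg)=\Lambda(f'g)\qquad\text{whenever }k+\deg g\le2d+4.\tag{3}$$
Taking $g=1$ shows that $\Lambda$ is nonzero on $\mathcal B_d$.

*Step 3: Extracting a solution.* Let $\mathcal H$ be the quotient of $\mathcal B_d$ by the radical of the bilinear form $[f,g]=\Lambda(fg)$. Then $\mathcal H\ne0$, and the form is nondegenerate on $\mathcal H$. Define $X_if=(w_if)'$. By (3),
$$[X_if,g]=\Lambda(w_ifg)=[f,X_ig].$$
Hence $X_i$ is a well-defined linear operator on $\mathcal H$. Applying (3) twice more gives
$$[X_iX_jf,g]=\Lambda\big((w_jf)'(w_ig)'\big)=\Lambda(w_iw_jfg).$$
So the $X_i$ commute and are idempotent. By (2), also $q_i(X_1,\dots,X_\nu)=0$ for every $i$. Commuting idempotents on a nonzero space have a common eigenvector, with eigenvalues in $\{0,1\}$. These eigenvalues solve the equations. ■

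### Quizzes

A *quiz* consists of a binary vector space $\mathcal C$, a finite set $X$ of questions, $L$ options, and a linear map
$$T_{x,a}:\mathcal C\to\mathbb F_2^h$$
for each question $x$ and option $a$. It is *$(k,\gamma)$-sound* if every subspace $W\subseteq\mathcal C$ of codimension less than $k$ satisfies
$$\Pr_{x\in X}[\,T_{x,a}\text{ vanishes on }W\text{ for some }a\,]\le\gamma.$$

A *key* is a tuple $R=(R_1,\dots,R_\lambda)\in\mathcal C^\lambda$. Write $T_{x,a}R\in\mathbb F_2^{h\lambda}$ for its componentwise image. Fix a $\beta$-biased set $\Gamma\subseteq\mathbb F_2^{h\lambda}$ with $\beta\le\gamma^2/(2L^2)$.

The sampling argument in the next proof adapts the one used to bound list sizes by Kopparty et al. (2018).

**Lemma 2.** *Let the quiz be $(k,\gamma)$-sound. Let $g_a:X\times\Gamma\to\mathbb R$ satisfy $\sum_a|g_a|\le1$ pointwise. For a uniformly random key,*
$$\Pr_R\Big[\mathbb E_{x,c}\sum_a g_a(x,c)(-1)^{\langle c,T_{x,a}R\rangle}\ge3\gamma\Big]\le\Big(\frac{2L^3}{\gamma^3\,2^\lambda}\Big)^k.$$

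*Proof.* Put $\theta=\gamma/L$, and define
$$\mathcal L_{x,a}=\{y:\mathbb E_c\,g_a(x,c)(-1)^{\langle c,y\rangle}\ge\theta\}.$$
If this list has $\ell$ members, Cauchy–Schwarz gives
$$(\ell\theta)^2\le\mathbb E_c\Big(\sum_{y\in\mathcal L_{x,a}}(-1)^{\langle c,y\rangle}\Big)^2\le\ell+\ell^2\beta.$$
Since $\beta\le\theta^2/2$, we get $\ell\le2/\theta^2$.

Call $(x,a)$ a *hit* for $R$ if $T_{x,a}R\in\mathcal L_{x,a}$. Call $R$ *exposed* if the event in the lemma occurs. A question without a hit contributes at most $\gamma$ to the expectation, and any question contributes at most $1$. So an exposed key has hits on at least a fraction $2\gamma$ of the questions.

Draw $k$ pairs $(x_i,a_i)$ uniformly and independently. Let $W_0=\mathcal C$ and $W_i=W_{i-1}\cap\ker T_{x_i,a_i}$. Let $\mathcal E$ be the following event: at every step with $\operatorname{codim}W_{i-1}<k$, the new pair is a hit and $W_i\ne W_{i-1}$.

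For an exposed key, soundness shows that each such step succeeds with conditional probability at least $(2\gamma-\gamma)/L=\theta$. Therefore
$$\Pr[\mathcal E]\ge\theta^k\Pr[R\text{ is exposed}].$$

Now fix the pairs and let $R$ vary. If $\mathcal E$ is possible, there is a first $j\le k$ with $\operatorname{codim}W_j\ge k$. The linear map $R\mapsto(T_{x_i,a_i}R)_{i\le j}$ has kernel $W_j^\lambda$, so its rank is at least $k\lambda$. The event $\mathcal E$ confines its value to at most $(2/\theta^2)^k$ possibilities. Hence
$$\Pr[\mathcal E]\le(2/\theta^2)^k2^{-k\lambda}.$$
The two bounds give the claim. ■

### Placing a quiz in a world

Let $L$ be a power of two and put $J=|X||\Gamma|$. Choose a uniform key $R$ and an independent $\tau$-hash $H:\{0,1\}^n\to X\times\Gamma$, with $\tau=\gamma/(200J)$. When $H(s)=(x,c)$, define
$$F(s,a)=\langle c,T_{x,a}R\rangle,\qquad B_s=\{(a,F(s,a)):a\text{ an option}\}.\tag{4}$$
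Exactly half of all behaviours are appropriate. To lengthen behaviours, append bits that do not affect membership in $B_s$.

**Lemma 3.** *Let the quiz be $(k,\gamma)$-sound. Suppose that $p=\operatorname{rote}(n)$ satisfies $p\le\gamma$ and $Jp/K\le\gamma/200$. Then, in any fixed language, with probability at least $0.98$ every program of length at most*
$$k\big(\lambda-\log(2L^3/\gamma^3)\big)-8\tag{5}$$
*has advantage less than $4\gamma$.*

*Proof.* We begin with the second-moment calculation of the leftover hash lemma (Impagliazzo, Levin, & Luby, 1989). Delete the $K$ most probable situations from $\mu_n$, leaving a measure $\mu'$ of mass $1-p$. Its atoms have mass at most $p/K$, so $\sum_s\mu'(s)^2\le p/K$.

For $j\in X\times\Gamma$, let $\rho(j)=J\mu'(H^{-1}(j))$. The mean of $\rho$ is $1-p$. Distinct situations collide with probability at most $1/J+\tau$, so
$$\mathbb E_H\operatorname{Var}_j\rho(j)\le Jp/K+J\tau\le\gamma/100.$$
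Moreover, $\max(\rho-2,0)\le(\rho-(1-p))^2$. By Markov's inequality, with probability at least $0.99$ we have $\mathbb E_j\max(\rho(j)-2,0)\le\gamma$.

Fix such an $H$, and scale down the fibres with $\rho(j)>2$. This gives a measure $\mu''\le\mu_n$ of mass at least $1-2\gamma$, in which every fibre has mass at most $2/J$.

For a program $A$, let $\chi_a(s)=(-1)^b$ if $A(s)=(a,b)$, and let $\chi_a(s)=0$ otherwise. These functions do not depend on $R$, and
$$\sum_a|\chi_a(s)|\le1,\qquad 2\operatorname{score}(A)-1\le\mathbb E_{s\sim\mu_n}\sum_a\chi_a(s)(-1)^{F(s,a)}.\tag{6}$$
Apply Lemma 2 to
$$g_a(j)=\frac J2\sum_{s\in H^{-1}(j)}\mu''(s)\chi_a(s).$$
Unless the key is exposed for these functions, the expectation in (6) is less than $2\gamma+2\cdot3\gamma$. The advantage is then less than $4\gamma$. A union bound over all programs of length at most (5) gives failure probability at most $2^{-7}$. ■

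### The proofs

**Proof of Theorem 2.** Take a system of quadratic equations and compute $\mathcal M$ by Lemma 1. If $\dim\mathcal M\le1$, decide the system directly from the ranks in $\mathcal M$. Otherwise let $n=\nu^{c_2}$, for an integer constant $c_2$ fixed below. Let $\gamma\in(\epsilon/16,\epsilon/8]$ be a power of two, and put $h=\log(16/\gamma)$. Since $2^{-r}=\nu^{-\omega(1)}$, we have $t2^{-r}\le\gamma/16$ for every constant $t$ and all large $\nu$.

*Raw questions.* In settings (a) and (c), take $\mathcal C=\mathcal M$ and $L=2$. A raw question consists of a uniform vector $z\in\mathbb F_2^u$ and a uniform binary matrix $Y$ with $h$ rows. Its two maps are
$$M\mapsto YM(z+a\,e_\emptyset),\qquad a\in\mathbb F_2,$$
where $e_\emptyset$ is the unit vector at the empty set.

In setting (b), take $t=\lceil\log(100/\eta)\rceil$, $\mathcal C=\mathcal M^{\otimes t}$ and $L=1$. A raw question consists of uniform $z_1,\dots,z_t$ and $Y$. Its map is
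$$M\mapsto YM(z_1\otimes\dots\otimes z_t).$$

Suppose that the system has no solution. Then a nonzero $M\in\mathcal M$ has $Mz=0$ with probability at most $2^{-r}$. For tensors, apply the vectors $z_i$ one at a time. Expanded in a basis of the other factors, a nonzero tensor has a nonzero coefficient in $\mathcal M$. It therefore becomes zero at that step with probability at most $2^{-r}$. Finally, $Y$ kills a nonzero vector with probability $2^{-h}=\gamma/16$.

Thus, in every setting, a fixed nonzero $M\in\mathcal C$ is killed by some option of a raw question with probability at most $\gamma/4$.

*Selecting few questions.* Let $N=\dim\mathcal C\ge2$ and $k_0=N+7$. Take $|X|=\lceil2k_0/\gamma\rceil$ raw questions that are $k_0$-wise independent. Generate them as the values of one random polynomial of degree less than $k_0$, over a field whose elements encode raw questions. This field has at least $2^u\ge|X|$ elements.

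Suppose again that there is no solution, and fix $M\ne0$. Apply Markov's inequality to the number of $k_0$-sets of questions that all kill $M$. The probability that at least $\gamma|X|$ questions kill $M$ is at most
$$\frac{\binom{|X|}{k_0}(\gamma/4)^{k_0}}{\binom{\lceil\gamma|X|\rceil}{k_0}}\le\Big(\frac2\gamma\cdot\frac\gamma4\Big)^{k_0}=2^{-N-7}.$$
Every subspace of codimension less than $N$ contains a nonzero $M$. By a union bound over $M$, the quiz is $(N,\gamma)$-sound with probability at least $0.99$.

*Parameters.* Consider the following data: a basis of a subspace of $\mathcal C$, a vector in $\mathbb F_2^u$, the polynomial and its field, the hash, the numerical parameters, and fixed program text. Together they fit in $\Delta=\nu^{c_1}\ge N$ bits. The constant $c_1$ does not depend on $c_2$, because every quantity that is $O(\log n)$ is eventually below $\nu$.

Choose $c_2$ so that $K(n)\ge\Delta^4$, and put
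$$\lambda=\Big\lfloor\frac{K-\Delta}{N-1}\Big\rfloor.$$
Then $\lambda\ge\Delta^3-2$ and $N\lambda\le2K$. Also,
$$N\lambda-K\ge\lambda-N-\Delta\ge N\log(16/\gamma^3)+8.$$
So $K$ is at most the bound (5) with $k=N$.

Let $\Gamma$ be Ta-Shma's set with $\beta=\gamma^2/8$, and build the instance (4). Since $h=O(\gamma^{-1/2})$,
$$J=O(N/\gamma)\cdot O(h\lambda\gamma^{-9/2})\le C_0K\gamma^{-6}$$
for an absolute constant $C_0\ge1$. Put $C=16(200C_0)^{1/7}$. The hypothesis on $\epsilon$ gives $p\le\gamma^7/(200C_0)$, so both numerical conditions of Lemma 3 hold.

In setting (c), the extra bit is $F(s,0)\oplus F(s,1)$, and the only appropriate behaviour is $F(s,0)$. In every setting, the required circuits can be built in polynomial time.

*If there is a solution.* Let $M_*=v\hat w^{\mathsf T}$ be the matrix from Lemma 1, or its $t$-th tensor power in setting (b). Choose a complement $\mathcal C'$ of the span of $M_*$ in $\mathcal C$. A program stores the data listed above, including $\hat w$ and a basis of $\mathcal C'$. It also stores the coordinates of the projections of $R_1,\dots,R_\lambda$ onto $\mathcal C'$.

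Its length is at most $\Delta+(N-1)\lambda\le K$. It computes $F(s,a)$ whenever $T_{x,a}M_*=0$. It does so within a fixed polynomial time, which we supply to the learner as the time bound.

- In setting (a), it chooses $a=\langle\hat w,z\rangle$. Since $\hat w_\emptyset=1$, we have $M_*(z+ae_\emptyset)=0$. The program is correct on every situation.
- In setting (c), it computes the same $F(s,a)$, and adds the extra bit if $a=1$. Again it is always correct.
- In setting (b), it can err only if $\langle\hat w,z_i\rangle=1$ for all $i$. For each fixed situation, this has probability $2^{-t}\le\eta/100$ over the construction. By Markov's inequality, the score is at least $1-\eta$ with probability at least $0.99$.

*If there is no solution.* In settings (a) and (b), soundness and Lemma 3 show that, with probability at least $0.97$, every program of length at most $K$ has advantage below $4\gamma\le\epsilon/2$.

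For setting (c), let $f(s,e)=(-1)^{A(s,e)}$, where $e$ is the extra bit. Set $f(s,e)=0$ if there is no valid output. Define
$$\chi_0(s)=\frac{f(s,0)+f(s,1)}2,\qquad\chi_1(s)=\frac{f(s,0)-f(s,1)}2.$$
Then $|\chi_0|+|\chi_1|\le1$ and $f(s,e)=\chi_0(s)+(-1)^e\chi_1(s)$. Substituting $e=F(s,0)\oplus F(s,1)$ gives (6). The proof of Lemma 3 uses nothing else about the program, so the same conclusion holds.

*Deciding the system.* Run the mechanism $\lceil5/\delta(n)\rceil$ times on the instance, with independent samples. Discard outputs longer than $K$. Enforce the polynomial time bounds on the mechanism and on its outputs, counting a timeout as an error. This cannot increase a score.

Estimate each remaining score to within $\epsilon/5$ from fresh samples. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $0.99$. Accept if some estimate is at least $1/2+3\epsilon/4$.

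In either case the answer is correct with probability at least $0.95$. If $\mu$ is samplable, this proves NP ⊆ BPP.

The procedure uses $\mu$ only through independent samples from $\mu_n$, and $n$ depends only on $\nu$. For an arbitrary world, repeat the procedure until its error is below the reciprocal of the number of systems with $\nu$ variables. One choice of coins and samples then works for all these systems. Using it as advice proves NP ⊆ P/poly. ■

**Proof of Theorem 3.** Apply the PCP reduction with some $\alpha'\in(\alpha,1)$, obtaining $E$ constraints. By padding, assume that each constraint has $q$ distinct variables and that $|\Sigma|$ is a power of two, adjusting $\kappa$ if necessary. Reject if some constraint has no satisfying tuple. Put
$$G=\lfloor|\Sigma|^{\kappa/(2q+1)}\rfloor,\qquad k=GE.$$
Let $n$ be a sufficiently large fixed power of $\nu$, and choose $\gamma$ as before.

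*The quiz.* A *slot* is an occurrence of a variable in a constraint. There are $qE$ slots. Let $\mathcal C$ have one binary coordinate for each pair of a slot and a symbol.

A *check* chooses a uniform constraint. Then, for each of its variables, it chooses a uniform slot among all the slots of that variable. Each slot is thus chosen with probability $1/E$. We generate a check from a seed of $q+1$ blocks of $2\lceil\log E\rceil$ bits, by modular reduction. This multiplies the probability of any event by at most $2^{q+1}$.

A question is an expander walk through
$$t=1+\lceil2\log(1/\gamma)/\log G\rceil$$
seeds. An option lists $q$ symbols for each of the $t$ checks. A tuple that violates its constraint is replaced by a fixed satisfying tuple. The map $T_{x,a}$ reads the resulting $h=tq$ slot–symbol coordinates. Both $|X|$ and $L=|\Sigma|^{tq}$ are polynomial in $n$, so $m=O(\log n)$ suffices.

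*Soundness.* Suppose that the SAT instance is unsatisfiable, and let $W$ have codimension less than $k$. Fewer than $k$ coordinates vanish on $W$. Give each slot the list of symbols whose coordinates vanish. Call a check *covered* if its constraint can be satisfied from the lists of its chosen slots.

Fewer than $E/G$ slots have lists longer than $G^2$. A check meets one of them with probability at most $1/G$.

For the other checks we use the usual rounding of lists (cf. Dinur & Safra, 2004). For each variable, choose a uniform slot and then a uniform symbol from its list, or any symbol if the list is empty. On each constraint, the chosen slots are distributed as in a check. If that check is covered and has short lists, the constraint is satisfied with probability at least $G^{-2q}$. Such checks therefore have total probability at most $G^{2q}|\Sigma|^{-\kappa}\le1/G$.

Hence at most a fraction $2^{q+2}/G$ of the seeds give covered checks. If some $T_{x,a}$ vanishes on $W$, then all checks in $x$ are covered. This has probability at most
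$$\big((2^{q+2}+1)/G\big)^{t-1}\le G^{-(t-1)/2}\le\gamma.$$
The quiz is therefore $(k,\gamma)$-sound.

*A perfect circuit.* Build the instance (4), using the powering construction for $\Gamma$. Suppose that all constraints have a common solution. For each slot, a circuit stores the symbol that the solution assigns, and the $\lambda$ key bits of that slot and symbol.

On input $s$, it computes $H(s)=(x,c)$ and the checks in $x$. This takes $(n+\lambda)\operatorname{polylog}n$ gates, if $n$ is chosen to exceed the size of a table of all checks. It retrieves the required symbols and key bits with $tq$ multiplexers, each with $E\lambda\operatorname{polylog}n$ gates. It outputs the symbols and the inner product of the key bits with $c$.

The circuit has score $1$, and has at most $(n+E\lambda)(\log n)^b$ gates for a constant $b$. Choose
$$\lambda=\Big\lfloor\frac{K}{2E(\log n)^b}\Big\rfloor.$$
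Since $K\ge n^2$, the circuit has at most $K$ gates. We may also assume $\lambda\ge n$.

*The gap.* The number $J$ is polynomial and the rote mass is negligible. So Lemma 3 applies when the SAT instance is unsatisfiable. Its length bound (5) is at least
$$\frac{GE\lambda}{2}\ge\frac{GK}{8(\log n)^b}\ge K\cdot2^{(\log n)^\alpha},$$
because $\log G=\Theta((\log n)^{\alpha'})$. The decision procedure from Theorem 2, with this larger length limit, completes the proof. ■

**Proof of Proposition 1.** Write $p=\operatorname{rote}(n)\ge n^{-e}$ and $J=4\lfloor K/(8m)\rfloor$. Choose independent $\tau$-hashes $H$ into $\mathbb Z_J$ and $H'$ into $\{0,1\}^m$, where
$$\tau=\min\{1/J,\ n^{-e}/(128m)\}.$$
Each table $\mathsf t$ of $J$ behaviours defines a program
$$s\mapsto\mathsf t[H(s)]\oplus H'(s)$$
of length at most $K/2+O(\log n)\le K$.

Call the $J/4$ most probable situations *common*. Their mass is at least $p/(16m)$. Each is the only common situation in its cell with probability at least $1/2$. In such a cell, with common situation $s_0$, put $b_0\oplus H'(s_0)$ for a fixed $b_0\in B_{s_0}$. Put zero in the other cells.

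These isolated situations are answered correctly. On every other situation, the output is within distance $\tau$ of uniform over the choice of $H'$. The expected advantage is therefore at least
$$\frac{p}{64m}-\tau\ge v,\qquad\text{where }v=\frac{p}{128m}.$$
Advantages are at most $1/2$. So, with probability at least $v$ over the hashes, some table has advantage at least $v/2$.

The mechanism draws polynomially many situations and finds the empirically best table, cell by cell, using the circuit for $B_s$. There are at most $2^K$ tables. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all their empirical scores are accurate to within $v/8$. The chosen table then has advantage at least $v/4=p/(512m)$. ■
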